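# The rate of convergence for the cyclic projections algorithm: randomly rotated cones in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study cyclic projections onto a fixed number of independently and randomly rotated closed convex cones in $\mathbb R^d$. The statistical dimensions of the cones are proportional to $d$, and small enough for the cones to meet only at the origin. As $d\to\infty$, the worst-case speed of the algorithm is controlled by an explicit number $\rho$ that depends only on these proportions. With probability tending to one, $\rho$ is the largest real approximate eigenvalue of the nonlinear cycle map, and the number of cycles needed for a fixed relative accuracy $\eta$ lies between $\log\eta/\log\rho$ and $2\log\eta/\log\rho+1$. The lower value is asymptotically exact near the threshold at which the cones begin to share a ray. This gives a law for the slowdown at that threshold, with its exact constant, that does not depend on the shapes of the cones.

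*MSC:* 41A65; 47H09; 52A22; 60B20; 90C25

*Keywords:* Convex feasibility problem; Cyclic projections; Rate of convergence; Angle between convex sets; Statistical dimension; Random rotations

## 1. Introduction

The convex feasibility problem asks for a common point of closed convex sets $C_1,\dots,C_r$. The cyclic projections algorithm (CPA) looks for one by projecting onto the sets in turn (see [5]). How many cycles does this take?

For two subspaces the answer is given by the angle between them [2,14]. Deutsch and Hundal [11,12] defined angles for any ordered collection of convex sets, and bounded the error of the CPA by a product of cosines. Two questions remain. One is the size of the angle, which is defined by a nonconvex maximization involving all the sets at once. (The same question arises for the constants in later estimates [3,8,17].) The other is how much the bound loses: for $r\ge3$ it is not sharp even for subspaces [11, Example 4.9].

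We address both questions for cones in general position in high dimension. Let $C_1,\dots,C_r\subset\mathbb R^d$ be independent random rotations of closed convex cones of statistical dimensions $(\delta_i+o(1))d$, where $r$ and $\delta_i\in(0,1)$ are fixed. Put $\kappa_i=1-\delta_i$ and $\varepsilon=\sum\kappa_i-1$. By the approximate kinematic formula ([1], [18, Theorem 3.5]), with probability tending to one the cones share a ray if $\varepsilon<0$, and meet only at $0$ if $\varepsilon>0$. Assume that $\varepsilon>0$, and define

$$\Lambda(u)=\frac1u\prod_{i=1}^r(\delta_i+\kappa_iu),\qquad \rho=\Lambda(u_0),\quad\text{where } 0<u_0<1 \text{ and } \Lambda(u_0^2)=1. \tag{1.1}$$

Fix $\eta\in(0,1)$. Let $N(\eta)$ be the number of cycles needed to reduce the error by the factor $\eta$ from *every* starting point. We prove that, with probability tending to one,

$$\frac{\log\eta}{\log\rho}\le N(\eta)\le2\,\frac{\log\eta}{\log\rho}+1. \tag{1.2}$$

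The upper estimate comes from bounding the Deutsch–Hundal cosine. So in general position their bound loses at most a factor of two in the number of cycles, up to rounding.

Near the threshold, where the algorithm is slow, we remove this factor. If $d\to\infty$ and then $\varepsilon\downarrow0$, with the $\delta_i$ bounded away from $0$ and $1$, then

$$N(\eta)\sim\frac{2\sum_i\delta_i\kappa_i}{\varepsilon^2}\,\log\frac1\eta. \tag{1.3}$$

Neither formula involves the order of the cones, or any feature of them besides the $\delta_i$.

The closest earlier results concern a single cone, or only subspaces. Oymak et al. [19] obtained rates for projected gradient descent with one constraint set and Gaussian data. Thrampoulidis and Hassibi [22] bounded the smallest conic singular value of a random matrix with orthonormal rows, which amounts to the angle between a cone and a random subspace. For subspaces, norms of products of projections have limits given by free probability [9], but that theory does not cover nonlinear projections. We know of no earlier result like (1.2) or (1.3) for three or more general cones.

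Section 2 fixes the setting. Section 3 proves a comparison inequality for random rotations, and deduces a *splitting theorem* that holds simultaneously for all choices of a fixed number of vectors from the cones. Section 4 uses it to reduce the upper estimates to geometry in a space of fixed dimension. Section 5 constructs slow starting points. The main results are Theorems 6.1 and 6.4.

For $r\ge3$ general cones away from the threshold, we do not close the factor of two in (1.2).

## 2. The problem

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and also for their Frobenius versions on matrices. For a positively homogeneous map $A$, linear or not, $\|A\|:=\sup_{|x|=1}|Ax|$. A *normalized Gaussian vector* is a vector $g$ with law $N(0,I/d)$ in $\mathbb R^d$.

For a closed convex cone $K$, let $P_K$ be the metric projection and let $K^\circ=\{y\mid\langle x,y\rangle\le0\text{ for all }x\in K\}$. The *statistical dimension* of $K$ is $\delta(K):=d\,\mathbb E|P_Kg|^2$.

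We use the following standard facts (see [6] and [15]).

**Fact 2.1** (*Projections onto cones*).

1. *The decomposition $x=P_Kx+P_{K^\circ}x$ is orthogonal, and is the only orthogonal decomposition of $x$ with terms in $K$ and $K^\circ$. Hence $\delta(K^\circ)=d-\delta(K)$, and $P_K(sx+tP_Kx)=(s+t)P_Kx$ for $s,t\ge0$.*
2. *$|P_Kx|=\max\{\langle x,y\rangle\mid y\in K,\ |y|\le1\}$, and $P_K$ is the gradient of $\frac12|P_K\cdot|^2$.*
3. *$|P_Kx-P_Ky|^2\le\langle P_Kx-P_Ky,\,x-y\rangle$.*

**Fact 2.2** (*Concentration*).

1. *A 1-Lipschitz function of a fixed number of independent normalized Gaussian vectors, or of independent Haar elements of $SO(d)$, has variance $O(1/d)$.*
2. *If $H_1,\dots,H_n$ are jointly Gaussian with variances at most $v$, then $\max H_j$ and $\log\sum e^{H_j}$ have variance at most $v$.*
3. *A fixed number of independent normalized Gaussian vectors differ by $o(1)$, in mean square, from an orthonormal basis of their span. The span is uniformly distributed.*

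**Standing assumptions.** We fix $r\ge2$ and $\delta_1,\dots,\delta_r\in(0,1)$ with

$$\kappa_i:=1-\delta_i,\qquad \varepsilon:=\sum_i\kappa_i-1>0,\qquad S:=\sum_i\delta_i\kappa_i .$$

For each $d$ in a sequence tending to infinity, $K_1,\dots,K_r\subset\mathbb R^d$ are closed convex cones with $\delta(K_i)/d\to\delta_i$. The matrices $Q_1,\dots,Q_r$ are independent and Haar distributed in $SO(d)$, and

$$C_i:=Q_iK_i,\qquad P_i:=P_{C_i},\qquad T:=P_r\cdots P_1,\qquad N(\eta):=\min\{n\mid\|T^n\|\le\eta\}.$$

"With high probability" means with probability tending to one as $d\to\infty$.

If $\bigcap C_i=\{0\}$, then $\sum C_i^\circ$ is dense in $\mathbb R^d$. In that case $\|T\|$ is exactly the cosine $c_1$ of [11, Definition 4.3], for every positive radius.

**Lemma 2.3.**

1. *There is a unique $u_0\in(0,1)$ with $\Lambda(u_0^2)=1$, and $\Lambda>1$ on $(0,u_0^2)$. The numbers $\rho:=\Lambda(u_0)$ and $c:=\big(\min_{0<u\le1}\Lambda(u)\big)^{1/2}$ satisfy $c^2\le\rho<1$.*
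2. *If $r$ is fixed and the $\delta_i$ are bounded away from $0$ and $1$, then $-\log\rho=\varepsilon^2/(2S)+O(\varepsilon^3)$ as $\varepsilon\downarrow0$.*
3. *There are $p_1,\dots,p_r>0$ such that*
$$\sum_{j<i}p_j+u_0^2\sum_{j>i}p_j=\frac{\delta_i}{\kappa_i}\,p_i\qquad(i=1,\dots,r). \tag{2.1}$$

**Proof.** The function $s\mapsto\log\Lambda(e^s)$ is strictly convex, tends to $+\infty$ as $s\to-\infty$, and equals $\varepsilon s+Ss^2/2+O(|s|^3)$ near $0$. This gives (1). Its negative zero is $-2\varepsilon/S+O(\varepsilon^2)$, and evaluating at half of this zero gives (2).

For (3), let $q_i=\prod_{j\le i}(\delta_j+\kappa_ju_0^2)^{-1}$, so that $q_0=1$ and $q_r=u_0^{-2}$. Put $p_i=\kappa_iq_i=(q_i-q_{i-1})/(1-u_0^2)$. The left side of (2.1) telescopes to $(q_{i-1}-u_0^2q_i)/(1-u_0^2)=\delta_iq_i$. $\square$

## 3. The splitting theorem

We need a Sudakov–Fernique inequality for processes indexed by matrices $V$ with several columns. The obstacle is the skew-symmetric part of the overlap $V^TV'$.

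Panchenko [20] showed that the Ghirlanda–Guerra identities [13] force such overlaps to be symmetric. The next lemma is a version of his result, with a direct proof. Gaussian comparisons with matrix variables are also studied in [10,24], and we claim no priority for the Gaussian step, Lemma 3.2.

**Lemma 3.1** (*Symmetry of overlaps*). *Fix $p\in\mathbb N$, $b>0$ and $\alpha\in(0,1)$. Let $\mathcal V$ be a finite set of $d\times p$ matrices with $|V|\le1$ and with a common Gram matrix $V^TV$. There are centered Gaussian processes $h_y$ on $\mathcal V$, indexed by $y\in[1,2]^q$ and with variances $O(d^{3/4})$, such that the following holds for $d\ge d_0$.*

*Let $H$ be any independent Gaussian process on $\mathcal V$, with arbitrary means and with variances at most $bd$. Sample $V^1,V^2$ independently, with probabilities proportional to $e^{H+h_y}$, and put $R=(V^1)^TV^2$. Then*

$$\int_{[1,2]^q}\mathbb E|R-R^T|^2\,dy\le\alpha .$$

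*Here $q$, $d_0$ and the implied constant depend only on $p,b,\alpha$.*

**Proof.** For $R=V^TV'$, write $A(V,V')=|R-R^T|^2\in[0,4]$.

*Step 1.* There is $n_0=n_0(p,\alpha)\ge2$ such that no $n_0$ matrices in the unit ball satisfy $A>\alpha/4$ pairwise.

Indeed, by Ramsey's theorem, any long enough list contains $2m$ matrices whose overlaps $(V^l)^TV^{l'}$, $l<l'$, all lie within $1/m$ of one matrix $R_0$. Let $\bar V$ and $\bar V'$ be the averages of the first $m$ and the last $m$. Each of $|\bar V|^2$, $|\bar V'|^2$ and $\langle\bar V,\bar V'\rangle$ equals $\operatorname{tr}R_0+O(1/m)$. Hence $|\bar V-\bar V'|=O(m^{-1/2})$, and

$$R_0=\bar V^T\bar V'+O(1/m)=\bar V^T\bar V+O(m^{-1/2}).$$

Thus $A=O(1/m)$ on these pairs, which proves the claim.

*Step 2.* Fix $\alpha/2=a_1>\dots>a_{n_0}=\alpha/4$. Choose continuous $\chi_n:[0,4]\to[0,1]$ equal to $1$ on $[0,a_{n+1}]$ and to $0$ on $[a_n,4]$. Approximate each $\chi_n$ within $\zeta$ by a polynomial.

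The kernels $\operatorname{tr}RR^T$, $(\operatorname{tr}R)^2$ and $(\operatorname{tr}R)^2+\operatorname{tr}R^2$ are positive semidefinite. For the last one, use the symmetrized tensor products of pairs of columns. Since $A=2\operatorname{tr}RR^T-2\operatorname{tr}R^2$, the Schur product theorem shows that every polynomial in $A$ is a difference of two positive semidefinite kernels that are polynomials in $R$. Such kernels are constant on the diagonal of $\mathcal V$.

Let $k_1,\dots,k_q$ be the kernels needed for our approximating polynomials. Let $h_1,\dots,h_q$ be independent centered Gaussian processes with these covariances, and put

$$h_y=\sigma\sum_jy_jh_j,\qquad\sigma=d^{3/8}.$$

*Step 3.* Let $\psi=\log\sum_Ve^{H+h_y}$. Let $[\,\cdot\,]$ denote the average over the sampling, and let primes denote derivatives in $y_j$. Then

$$\psi'=\sigma[h_j],\qquad \psi''=\sigma^2[(h_j-[h_j])^2].$$

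Gaussian integration by parts gives $\mathbb E\psi'=O(\sigma^2)$ for $0\le y_j\le3$. Therefore $\int\mathbb E[(h_j-[h_j])^2]\,dy=O(1)$.

By Fact 2.2, $\mathbb E|\psi-\mathbb E\psi|=O(\sqrt d)$. Bound the derivative of the convex function $\psi$ above and below by its difference quotients with step $s=d^{-1/8}$. This gives

$$\int\mathbb E|\psi'-\mathbb E\psi'|\,dy=O(s\sigma^2+\sqrt d/s)=o(\sigma^2).$$

Consequently $\int\mathbb E|h_j(V^1)-\mathbb Eh_j(V^1)|\,dy=o(\sigma)$.

Now take further independent samples $V^3,V^4,\dots$, and let $F$ be a function of $V^1,\dots,V^n$ with $|F|\le1$. Integration by parts shows that the covariance of $F$ and $h_j(V^1)$ is $-\sigma y_j$ times

$$n\,\mathbb E\big(Fk(V^1,V^{n+1})\big)-\mathbb EF\;\mathbb Ek(V^1,V^2)-\sum_{l=2}^n\mathbb E\big(Fk(V^1,V^l)\big), \tag{3.1}$$

with $k=k_j$. So (3.1) tends to $0$ in $L^1(dy)$. For $k=\chi_n(A)$, its $L^1$ norm is therefore at most $2n\zeta+o(1)$.

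*Step 4.* Let $\Omega_n$ be the event that $A(V^l,V^{l'})>a_n$ for all $l<l'\le n$, and let $\pi=\mathbb P(A(V^1,V^2)>\alpha/2)$. Take $F=1_{\Omega_n}$ and $k=\chi_n(A)$ in (3.1). The last sum vanishes. By a union bound and symmetry,

$$\mathbb P(\Omega_n\setminus\Omega_{n+1})\le n\,\mathbb E\big(Fk(V^1,V^{n+1})\big)\le(1-\pi)\mathbb P(\Omega_n)+e_n,$$

where $e_n$ is the absolute value of (3.1). Thus $\mathbb P(\Omega_{n+1})\ge\pi\mathbb P(\Omega_n)-e_n$.

Since $\mathbb P(\Omega_1)=1$ and $\Omega_{n_0}$ is empty, we get $\pi^{n_0-1}\le\sum_{n<n_0}e_n$. For small $\zeta$ and large $d$, this gives $\int\pi\,dy\le\alpha/8$. Finally, $\mathbb EA(V^1,V^2)\le\alpha/2+4\pi$. $\square$

Fix $k\in\mathbb N$. A *test set of radius $b$* is a nonempty compact set $\mathcal S$ of triples $(X,Y,f)$, where $f\in\mathbb R$ and $X,Y$ are $d\times k$ matrices with $|X|,|Y|\le b$.

Let $W$ be a skew-symmetric $d\times d$ matrix with independent $N(0,1/d)$ entries above the diagonal. Recall that each moment of $\|W\|$ is bounded independently of $d$.

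**Lemma 3.2.** *Let $\mathcal G$ be a uniformly distributed subspace of dimension $2k$. Uniformly over test sets of radius $b$,*

$$\mathbb E\max_{\mathcal S}\big(f+\langle Y,WX\rangle\big)\le\mathbb E\max_{\mathcal S}\max_L\big(f+\langle Y,(L-L^T)X\rangle\big)+o(1)\,b^2,$$

*where $L$ ranges over the linear contractions of $\mathbb R^d$ with range in $\mathcal G$.*

**Proof.** Put $p=2k$, $V=(Y\ X)$ and $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. By scaling, assume $|V|\le1$. We have

$$H_1(V):=\tfrac12\langle W,VJV^T\rangle=\langle Y,WX\rangle,\qquad \langle VJ,LV\rangle=\langle Y,(L-L^T)X\rangle .$$

Write $V=UB$, where $U$ has orthonormal columns and $B=(V^TV)^{1/2}$. Move $U$ and $B$ to nearby points of fixed $\zeta$-nets of their ranges, and keep the supremum of $f$ for each resulting matrix. Both expectations change by $O(\zeta)$.

The number of values of $B$ is now independent of $d$, so Fact 2.2(2) allows us to treat each one separately. We may thus assume that $V$ ranges over at most $e^{Cd}$ matrices, all with the same Gram matrix $\Gamma=B^2$. Here $C$ depends only on $p$ and $\zeta$.

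Let $G$ have $p$ independent normalized Gaussian columns, and put $H_0(V)=\langle VJ,GB\rangle$. For $R=V^TV'$,

$$\mathbb EH_1(V)H_1(V')=\frac{\operatorname{tr}(J^TRJR^T)}{2d},\qquad \mathbb EH_0(V)H_0(V')=\frac{\operatorname{tr}(J^TRJ\Gamma)}{d}.$$

Let $D=\Gamma-R$, with symmetric part $D_s$ and skew-symmetric part $D_a$. Expanding gives

$$\begin{aligned}
d\,\mathbb E(H_1(V)-H_1(V'))^2-d\,\mathbb E(H_0(V)-H_0(V'))^2&=-\operatorname{tr}(J^TDJD^T)\\
&=-\operatorname{tr}(J^TD_sJD_s)-\operatorname{tr}(J^TD_aJD_a^T).
\end{aligned}$$

Since $D_s=\frac12(V-V')^T(V-V')$ is positive semidefinite, this is at most $|D_a|^2=\frac14|R-R^T|^2$.

With $h_y$ from Lemma 3.1, define

$$\Phi_y(\tau)=\frac1{\beta d}\,\mathbb E\log\sum_V\exp\Big(\beta d\big(f+\sqrt\tau H_1+\sqrt{1-\tau}H_0\big)+h_y\Big).$$

Gaussian integration by parts and the preceding estimate give $\Phi_y'(\tau)\le\frac\beta{16}\mathbb E|R-R^T|^2$, where $R$ is the overlap of two samples. Integrate in $\tau$ and $y$, and apply Lemma 3.1. By Jensen's inequality, the presence of $h_y$ changes $\Phi_y$ by only $O(d^{-1/4})$. Hence

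$$\mathbb E\max(f+H_1)\le\mathbb E\max(f+H_0)+C/\beta+\beta\alpha/16+o(1).$$

By Fact 2.2(3), we may replace $G$ by an orthonormal basis $\tilde G$ of its range $\mathcal G$. Then $\tilde GB=LV$ for the contraction $L=\tilde GU^T$. Choosing $\zeta$ small, then $\beta$ large, and then $\alpha$ small completes the proof. $\square$

We pass from $W$ to a rotation through many small steps. The use of polar decomposition and Jensen's inequality in the first step of the next proof is a known device (cf. [23]). Applied to a single Gaussian matrix it loses a constant factor, which the small steps avoid.

**Theorem 3.3** (*Comparison for rotations*). *Fix $k\in\mathbb N$, $\lambda>1$ and $\alpha>0$. There is $m\in\mathbb N$ and, for all large $d$, a random pair $(\Pi,\Pi')$ of orthogonal projections, each onto a uniformly distributed subspace of dimension $m$, with the following property. If $Q$ is Haar distributed in $SO(d)$ and $\mathcal S$ is any test set of radius $1$, then*

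$$\mathbb E\max_{\mathcal S}\big(f+2\langle Y,QX\rangle\big)\le\mathbb E\max_{\mathcal S}\Big(f+\frac{|X|^2+|Y|^2}{\lambda}+\big(\lambda-\lambda^{-1}\big)\big(|\Pi X|^2+|\Pi'Y|^2\big)\Big)+\alpha .$$

**Proof.** Fix a large integer $n$, and put $s=n^{-2/5}$ and $a=\sqrt{1-s^2}$. The function $\varphi(A)=\max_{\mathcal S}(f+2\langle Y,AX\rangle)$ is convex, and 2-Lipschitz in the operator norm.

*Step 1.* Let $M_j=aI+sW_j$, $1\le j\le n$, with independent copies $W_j$ of $W$. In the polar decomposition $M_j=O_jB_j$, we have $O_j\in SO(d)$ and $B_j=(I+s^2(W_j^TW_j-I))^{1/2}$. By invariance, $\mathbb EB_j=\gamma I$ for a scalar $\gamma$. The inequalities

$$1+\tfrac z2-\tfrac{z^2}2\le\sqrt{1+z}\le1+\tfrac z2\qquad(z\ge-1)$$

give $0\le1-\gamma=O(s^4+1/d)$.

The matrix $QO_n$ is Haar distributed and independent of all the $W_j$. So Jensen's inequality in $B_n$, followed by the same argument for the other factors, yields

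$$\mathbb E\varphi(QM_n\cdots M_1)\ge\mathbb E\varphi(\gamma^nQ)\ge\mathbb E\varphi(Q)-O(ns^4+n/d).$$

*Step 2.* The product is affine in each $W_j$. Apply Lemma 3.2 to $W_1,\dots,W_n$ in succession. Each time, condition on all the other random variables, and include the earlier contractions among the variables of the maximization. The radii of the resulting test sets have bounded second moments. We obtain

$$\mathbb E\varphi(QM_n\cdots M_1)\le\mathbb E\max_{L_1,\dots,L_n}\varphi(QM)+o(1),$$

where

$$M:=\big(aI+s(L_n-L_n^T)\big)\cdots\big(aI+s(L_1-L_1^T)\big).$$

Here $L_j$ is a contraction with range in $\mathcal G_j$, and the $\mathcal G_j$ are independent. By Fact 2.2(3), at a further cost $o(1)$ we may take the $\mathcal G_j$ mutually orthogonal, with a uniformly distributed sum that is independent of $Q$. Let $\Pi_j$ project onto $\mathcal G_j$, and put $\Pi_{>j}=\sum_{l>j}\Pi_l$ and $\Pi=\Pi_{>0}$.

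*Step 3.* We estimate $M$ deterministically. Let $|y_0|=1$ and $y_j=ay_{j-1}+s(L_j-L_j^T)y_{j-1}$. Put

$$t_j=|\Pi_jy_{j-1}|,\qquad q_j=|\Pi_{>j}y_{j-1}|,\qquad b_j=|\Pi_{>j}y_j| .$$

Then $|L_j^Ty_{j-1}|\le t_j$ and $t_j^2+q_j^2=b_{j-1}^2$. Therefore

$$b_j^2\le(aq_j+st_j)^2=b_{j-1}^2-(at_j-sq_j)^2. \tag{3.2}$$

It follows that $q_j\le1$ and $\sum(at_j-sq_j)^2\le1$. Hence $\sum t_j\le(\sqrt n+ns)/a$. By skew-symmetry,

$$|y_j|^2\le a^2|y_{j-1}|^2+s^2(|y_{j-1}|+t_j)^2\le(|y_{j-1}|+2s^2t_j)^2 .$$

Thus $\|M\|\le1+2s^2(\sqrt n+ns)/a=1+O(n^{-1/5})$.

If $\Pi y_0=0$, then (3.2) shows that every $t_j$ is zero. So $(I-\Pi)M(I-\Pi)=a^n(I-\Pi)$, and $a^n\le\exp(-n^{1/5}/2)$. We conclude that $M$ is within $O(n^{-1/5})$ of a contraction $M'$ with $(I-\Pi)M'(I-\Pi)=0$.

*Step 4.* Let $D=\lambda\Pi+\lambda^{-1}(I-\Pi)$. Then

$$D^{-1/2}M'D^{-1/2}=M'-(1-\lambda^{-1})\Pi M'\Pi .$$

This is a convex combination of the contractions $M'$ and $M'-2\Pi M'\Pi=-(2\Pi-I)M'(2\Pi-I)$. Hence

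$$2\langle Q^TY,M'X\rangle\le\langle X,DX\rangle+\langle Q^TY,DQ^TY\rangle .$$

Take $\Pi'=Q\Pi Q^T$ and $m=2kn$, with $n$ sufficiently large. $\square$

For a nonempty closed subset $A$ of the unit sphere, let $w(A)=\mathbb E\max_{a\in A}\langle g,a\rangle$, with $g$ normalized Gaussian. A *resolution* is a list $E=(E_1,\dots,E_r)$ of positive semidefinite matrices with sum $I$. The next result plays the role that Lehner's norm formulas [16] play for free linear operators.

**Theorem 3.4** (*Splitting*). *Fix $k$, indices $i(1),\dots,i(k)\in\{1,\dots,r\}$, and $\alpha>0$. Let $A_1,\dots,A_k$ be nonempty closed subsets of the unit sphere of $\mathbb R^d$, with $\limsup_dw(A_l)^2\le\theta_l$. With high probability, for every choice of $y_l\in Q_{i(l)}A_l$ there is a resolution $E$ such that*

$$\langle y_l,E_{i(l)}y_l\rangle\ge1-\theta_l-\alpha\qquad(l=1,\dots,k).$$

**Proof.** For a probability vector $\mu$ and unit vectors $y_1,\dots,y_k$, put

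$$\Psi_\mu(y)=\max_E\sum_l\mu_l\langle y_l,E_{i(l)}y_l\rangle,\qquad Z_\mu=\min_{y_l\in Q_{i(l)}A_l}\Psi_\mu(y).$$

Let $\lambda>1$ and $\nu=\lambda-\lambda^{-1}$. Maximizing over all $a_l\in A_l$ and all unit vectors $y_l$, we have

$$2-\nu Z_\mu\le\max_{a,y}\Big(-\nu\Psi_\mu(y)+2\sum_l\mu_l\langle y_l,Q_{i(l)}a_l\rangle\Big).$$

Apply Theorem 3.3, with error $\alpha'$, conditionally to each $Q_i$ in turn. The columns of $X$ and $Y$ are $\sqrt{\mu_l}\,a_l$ and $\sqrt{\mu_l}\,y_l$ for $i(l)=i$, and zero otherwise. With independent pairs $(\Pi_i,\Pi_i')$, we get

$$2-\nu\,\mathbb EZ_\mu\le\frac2\lambda+\nu\,\mathbb E\max_{a,y}\Big(\sum_l\mu_l\big(|\Pi_{i(l)}a_l|^2+|\Pi'_{i(l)}y_l|^2\big)-\Psi_\mu(y)\Big)+r\alpha'.$$

The number $\max_{a\in A_l}|\Pi_ia|$ is the maximum of the support function of $A_l$ over the unit sphere of a random subspace of fixed dimension. By Fact 2.2 and a finite net, its mean square is at most $\theta_l+o(1)$.

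Also, $\|\sum_i\Pi_i'\|\to1$ in mean, and the matrices $\Pi_i'/\|\sum_j\Pi_j'\|$ can be increased to a resolution. So $\sum_l\mu_l|\Pi_{i(l)}'y_l|^2\le\Psi_\mu(y)+o(1)$, uniformly in $y$. Therefore

$$\liminf_d\mathbb EZ_\mu\ge\frac2{\lambda+1}-\sum_l\mu_l\theta_l-\frac{r\alpha'}\nu .$$

Letting $\alpha'\downarrow0$ and then $\lambda\downarrow1$ gives $\liminf\mathbb EZ_\mu\ge\sum\mu_l(1-\theta_l)$.

The variable $Z_\mu$ is Lipschitz in the rotations and in $\mu$, with constants independent of $d$. So with high probability, $Z_\mu\ge\sum\mu_l(1-\theta_l)-\alpha$ for all $\mu$ simultaneously. For each $y$, the minimax theorem in $(\mu,E)$ now gives the required resolution. $\square$

## 4. Admissible cycles

Let $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_r$ be an orthogonal sum of real or complex inner product spaces. Write $x^j$ for the $j$th component of $x$.

**Definition 4.1.** Vectors $x_0,\dots,x_r\in\mathcal H$, with steps $v_i:=x_{i-1}-x_i$, form an *admissible cycle* if

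$$\langle x_i,v_i\rangle=0,\qquad|x_i^i|^2\ge\kappa_i|x_i|^2,\qquad|v_i^i|^2\ge\delta_i|v_i|^2\qquad(i=1,\dots,r).$$

For a vector with subscript $i$, a prime will denote its part outside $\mathcal H_i$. The conditions then read

$$\langle x_i',v_i'\rangle=-\langle x_i^i,v_i^i\rangle,\qquad|x_i'|^2\le\frac{\delta_i}{\kappa_i}|x_i^i|^2,\qquad|v_i'|^2\le\frac{\kappa_i}{\delta_i}|v_i^i|^2. \tag{4.1}$$

We may always take $\dim\mathcal H_j=r+1$. The admissible cycles with $|x_0|=1$ then form a compact set.

**Theorem 4.2.** *Let $\alpha>0$. With high probability, for every unit vector $x\in\mathbb R^d$, the Gram matrix of $(x,P_1x,P_2P_1x,\dots,Tx)$ is within $\alpha$ of the Gram matrix of a real admissible cycle with $|x_0|=1$. If all the $K_i$ are subspaces, the same holds for $x\in\mathbb C^d$ and complex cycles.*

**Proof.** Let $x_i=P_i\cdots P_1x$. By Fact 2.1, $x_i\in Q_iK_i$ and $v_i\in Q_iK_i^\circ$ are orthogonal. The sets of unit vectors of $K_i$ and $K_i^\circ$ satisfy $w^2\le\delta_i+o(1)$ and $w^2\le\kappa_i+o(1)$, respectively.

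Apply Theorem 3.4 to the normalizations of these $2r$ vectors. A zero vector may be replaced by any unit vector of its cone. The isometry $z\mapsto(E_1^{1/2}z,\dots,E_r^{1/2}z)$ then produces a cycle that satisfies Definition 4.1 up to an arbitrarily small prescribed error. Compactness gives the assertion.

In the complex case, apply Theorem 3.4 to the $4r$ real and imaginary parts. $\square$

The next three lemmas are deterministic.

**Lemma 4.3** (*One cycle*). *Every real admissible cycle satisfies $|x_r|\le c\,|x_0|$.*

**Proof.** Fix $u\in(0,1]$. Put $t=1-u$, $m_i=\delta_i+\kappa_iu$, and

$$F_i(z)=u\sum_{j\le i}|z^j|^2+\sum_{j>i}|z^j|^2 .$$

Comparing the components $j<i$, $j=i$ and $j>i$ separately verifies the identity

$$\begin{aligned}
m_iF_{i-1}(x_i+v_i)-F_i(x_i)={}&t\big(\delta_i|x_i^i|^2-\kappa_i|x_i'|^2\big)+m_i\Big(|v_i^i|^2-\frac{\delta_i}{\kappa_i}|v_i'|^2\Big)+2m_i\langle x_i,v_i\rangle\\
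&+\frac1{\kappa_i}\sum_{j<i}|\kappa_itx_i^j-m_iv_i^j|^2+\frac{m_i}{\kappa_i}\sum_{j>i}|v_i^j|^2 .
\end{aligned}$$

The right side is nonnegative by (4.1). Hence $F_i(x_i)\le m_iF_{i-1}(x_{i-1})$, and so $u|x_r|^2\le m_1\cdots m_r|x_0|^2$. Now minimize over $u$. $\square$

**Lemma 4.4** (*Eigenvalues*). *If a real or complex admissible cycle satisfies $x_r=\lambda x_0$ with $|\lambda|>\rho$, then $x_0=0$.*

**Proof.** We may work over $\mathbb C$. On the circle $|u|=u_0$ we have $|\prod(\delta_i+\kappa_iu)|\le\rho u_0<|\lambda u|$. By Rouché's theorem, there is $u$ with $0<|u|<u_0$ and $m_1\cdots m_r=\lambda u$, where $m_i=\delta_i+\kappa_iu$. The numbers $m_i$ and $t=1-u$ are nonzero.

Put $\xi_i=x_i/(m_1\cdots m_i)$, so that $\xi_0=u\xi_r$. Define vectors $f_i$ by

$$f_i^j=\xi_i^j-\xi_{i-1}^j\quad(j\ne i),\qquad f_i^i=u\xi_i^i-\xi_{i-1}^i .$$

After multiplication by $m_1\cdots m_i$, the vectors $f_i'$ and $f_i^i$ become $\kappa_itx_i'-m_iv_i'$ and $-\delta_itx_i^i-m_iv_i^i$. Expanding their squared norms and using (4.1) gives

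$$|f_i'|^2\le\frac{\kappa_i}{\delta_i}|f_i^i|^2. \tag{4.2}$$

On the other hand, for each $j$,

$$\sum_{i<j}f_i^j+f_j^j+u\sum_{i>j}f_i^j=u\xi_r^j-\xi_0^j=0. \tag{4.3}$$

Let $b_j=\sum_{i<j}p_i+|u|^2\sum_{i>j}p_i$. By (4.3) and the Cauchy–Schwarz inequality, $|f_j^j|^2/b_j\le\sum_{i\ne j}|f_i^j|^2/p_i$. Summing and using (4.2), we get

$$\sum_j\frac{|f_j^j|^2}{b_j}\le\sum_j\frac{\kappa_j}{\delta_jp_j}|f_j^j|^2 .$$

By (2.1), $b_j\le\delta_jp_j/\kappa_j$, with strict inequality for $j<r$. So $f_j^j=0$ for $j<r$, and then $f_j=0$ for $j<r$ by (4.2). Now (4.3) and (4.2) give $f_r=0$ as well.

Thus $m_iv_i'=\kappa_itx_i'$ and $m_iv_i^i=-\delta_itx_i^i$. The orthogonality of $x_i$ and $v_i$ then forces $|x_i^i|^2=\kappa_i|x_i|^2$. Since $\xi_{i-1}=\xi_i'+u\xi_i^i$, we obtain $|\xi_{i-1}|^2=(\delta_i+\kappa_i|u|^2)|\xi_i|^2$. Hence $|\xi_0|^2=\Lambda(|u|^2)|\xi_0|^2$. But $\Lambda(|u|^2)>1$ by Lemma 2.3, so $x_0=\xi_0=0$. $\square$

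**Lemma 4.5** (*Nearly closed cycles*). *Let the parameters vary along a sequence on which $\varepsilon\downarrow0$ and each $\delta_i$ converges in $(0,1)$. Suppose that corresponding real admissible cycles satisfy $|x_0|=1$ and $|x_0-x_r|=o(\varepsilon)$. Then*

$$\liminf\frac{S\,(1-|x_r|^2)}{\varepsilon^2}\ge1 .$$

**Proof.** By orthogonality, $1-|x_r|^2=\sum|v_i|^2$. We may assume that the lower limit is finite and is a limit, and that $x_0\to x$ and $v_i/\varepsilon\to w_i$. Then $|x|=1$, $\sum w_i=0$ and $\langle x,w_i\rangle=0$.

In formulas for these limits, $\delta_i$ and $\kappa_i$ denote the limiting parameters, for which $\delta_j=\sum_{i\ne j}\kappa_i$. Since $w_j^j=-\sum_{i\ne j}w_i^j$, the Cauchy–Schwarz inequality and (4.1) give

$$\sum_j\frac{|w_j^j|^2}{\delta_j}\le\sum_j\sum_{i\ne j}\frac{|w_i^j|^2}{\kappa_i}=\sum_i\frac{|w_i'|^2}{\kappa_i}\le\sum_i\frac{|w_i^i|^2}{\delta_i}.$$

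So equality holds throughout. Equality in the first inequality gives $y\in\mathcal H$ with $w_i^j=\kappa_iy^j$ for $j\ne i$, and $w_i^i=-\delta_iy^i$. Equality in the second gives $|y^i|^2=\kappa_i|y|^2$. Hence

$$\sum_i|w_i|^2=S|y|^2,\qquad\langle x^i,y^i\rangle=\kappa_i\langle x,y\rangle,\qquad\sum_{l\le i}w_l^i=-\Big(\sum_{l>i}\kappa_l\Big)y^i .$$

Since $x_i=x_0-\sum_{l\le i}v_l$ and $S=2\sum_{i<l}\kappa_i\kappa_l$ in the limit, we find

$$\sum_i|x_i^i|^2=1+\varepsilon S\langle x,y\rangle+o(\varepsilon).$$

By admissibility, the left side is at least $(1+\varepsilon)|x_r|^2=1+\varepsilon-O(\varepsilon^2)$. So $S|y|\ge S\langle x,y\rangle\ge1$, and $S\sum|w_i|^2\ge1$. $\square$

## 5. Slow starting points

We now construct an approximate eigenvector of $T$ for the value $\rho$. The construction is an iteration of message passing type, analyzed by conditioning as in [7,21]. In this section, $o(1)$ means convergence to zero in probability.

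Put $\Theta_i=\delta_i^{-1}P_i-I$. Call a random subspace of fixed dimension *typical for $C_i$* if it has an orthonormal basis whose images under $Q_i^T$ differ by $o(1)$ from independent normalized Gaussian vectors. The probability space may be enlarged to carry these vectors.

**Lemma 5.1.** *If $L$ is typical for $C_i$, then, uniformly for $z,z'$ in bounded subsets of $L$,*

$$\langle\Theta_iz,z'\rangle=o(1),\qquad|\Theta_iz|^2=\frac{\kappa_i}{\delta_i}|z|^2+o(1),\qquad|\Theta_iz-\Theta_iz'|^2\le\frac{\kappa_i}{\delta_i}|z-z'|^2+o(1).$$

**Proof.** By Fact 2.2 and a finite net, $|P_iz|^2-\delta_i|z|^2=o(1)$ uniformly on bounded subsets of $L$. This function has the Lipschitz gradient $2\delta_i\Theta_i$, so its derivatives along $L$ are also $o(1)$. This is the first assertion.

It gives $\langle P_iz-P_iz',z-z'\rangle=\delta_i|z-z'|^2+o(1)$. The other two assertions follow by expanding the squares and using Fact 2.1(3), which is an equality when $z'=0$. $\square$

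**Theorem 5.2.** *For every $\alpha>0$, with high probability there is a unit vector $x$ with $|Tx-\rho x|\le\alpha$.*

**Proof.** *Step 1.* Suppose first that vectors $w_1,\dots,w_r$ satisfy

$$w_i=\Theta_iz_i,\qquad\text{where }z_i:=\sum_{j<i}w_j+u_0\sum_{j>i}w_j. \tag{5.1}$$

Put $\xi_i=\sum_{j\le i}w_j+u_0\sum_{j>i}w_j$. Then

$$\xi_i=\delta_i^{-1}P_iz_i,\qquad\xi_{i-1}=(1-u_0)z_i+u_0\delta_i^{-1}P_iz_i .$$

By Fact 2.1(1), $P_i\xi_{i-1}=(\delta_i+\kappa_iu_0)\xi_i$. Since $\xi_0=u_0\xi_r$, it follows that $T\xi_0=\rho\xi_0$.

All these maps are Lipschitz, uniformly in $d$. It therefore suffices to solve (5.1) up to an arbitrarily small error, with mutually orthogonal $w_i$ satisfying $|w_i|^2=p_i+o(1)$.

*Step 2.* Fix $\zeta\in(0,1)$ and deterministic orthonormal vectors $e_0,\dots,e_r$. Start with $L_j=\operatorname{span}\{e_j\}$ for $0\le j\le r$, and $w_i^{(0)}=\sqrt{p_i}\,e_i$. We perform a fixed number of rounds. In round $n$, put

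$$z_i^{(n)}=\sqrt{1-\zeta^2}\Big(\sum_{j<i}w_j^{(n-1)}+u_0\sum_{j>i}w_j^{(n-1)}\Big)+\zeta\sqrt{\delta_ip_i/\kappa_i}\;e_0 .$$

Then, for $i=1,\dots,r$ in turn, orthonormalize $\Theta_iz_i^{(n)}$ against all the basis vectors found so far, and adjoin the resulting vector $e$ to $L_i$. If the residual is zero, choose $e$ instead so that $Q_i^Te$ is a unit vector orthogonal to the earlier images under $Q_i^T$, and is a measurable function of them. Let $w_i^{(n)}$ be the orthogonal projection of $\Theta_iz_i^{(n)}$ onto the enlarged $L_i$.

The $L_j$ remain mutually orthogonal, and $z_i^{(n)}\in\bigoplus_{j\ne i}L_j$.

*Step 3.* We claim that the final space $\bigoplus_{j\ne i}L_j$ is typical for $C_i$. Fix $i$, condition on all $Q_j$ with $j\ne i$, and reveal the pairs $(e,Q_i^Te)$ in the order of construction.

If $e$ is an initial vector, or is adjoined to some $L_j$ with $j\ne i$, then $e$ is determined by what has already been revealed. If $e$ is adjoined to $L_i$, then $Q_i^Te$ is determined, because $Q_i^T\Theta_i=(\delta_i^{-1}P_{K_i}-I)Q_i^T$.

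Each step thus evaluates $Q_i^T$ or $Q_i$ at a known vector. So the conditional law of $Q_i$ remains uniform among the rotations consistent with the revealed pairs. In the first case, $Q_i^Te$ is conditionally uniform on the unit sphere of a subspace of bounded codimension. It can therefore be coupled within $o(1)$ to a normalized Gaussian vector independent of the past. This proves the claim.

*Step 4.* By Lemma 5.1, (2.1) and induction,

$$|z_i^{(n)}|^2=\frac{\delta_i}{\kappa_i}p_i+o(1),\qquad w_i^{(n)}=\Theta_iz_i^{(n)}+o(1),\qquad|w_i^{(n)}|^2=p_i+o(1).$$

Put $D_n=\max_i|w_i^{(n)}-w_i^{(n-1)}|^2/p_i$. Orthogonality and (2.1) give

$$|z_i^{(n+1)}-z_i^{(n)}|^2\le(1-\zeta^2)D_n\,\delta_ip_i/\kappa_i .$$

So $D_{n+1}\le(1-\zeta^2)D_n+o(1)$ by Lemma 5.1, and $D_1\le4+o(1)$.

The vectors $w_i^{(n)}$ satisfy (5.1) with error $O(\zeta+\sqrt{D_n})+o(1)$. Choose $\zeta$ small, and then $n$ large. $\square$

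## 6. The rate of convergence

The standing assumptions of Section 2 remain in force.

**Theorem 6.1** (*Rate of convergence in general position*). *Fix $\alpha>0$, $n\in\mathbb N$ and $\eta\in(0,1)$. The following hold with high probability.*

1. *$\|T\|\le c+\alpha\le\sqrt\rho+\alpha$, and $\|T^n\|\ge\rho^n-\alpha$.*
2. *$\displaystyle\frac{\log\eta}{\log\rho}\le N(\eta)\le\frac{\log\eta}{\log c}+1\le2\,\frac{\log\eta}{\log\rho}+1$.*
3. *Some unit vector satisfies $|Tx-\rho x|\le\alpha$, whereas*
$$|Tx-\lambda x|\ge\beta|x|\qquad\text{for all }x\in\mathbb R^d\text{ and all }\lambda\ge\rho+\alpha .$$
*Here $\beta>0$ depends only on $\alpha$ and the $\delta_i$.*

**Proof.** The bound on $\|T\|$ follows from Theorem 4.2 and Lemma 4.3.

Let $x$ be given by Theorem 5.2, with error $\alpha/n$. Since $T$ is nonexpansive and positively homogeneous,

$$|T^{j+1}x-\rho T^jx|=|T^j(Tx)-T^j(\rho x)|\le\alpha/n .$$

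Hence $|T^nx-\rho^nx|\le\alpha$. This proves (1).

For (2), apply the lower bound in (1) to the largest integer below $\log\eta/\log\rho$. Apply $\|T^n\|\le\|T\|^n$ to the smallest integer above $\log\eta/\log c$. In both cases take $\alpha$ small.

The first part of (3) is Theorem 5.2. By Lemma 4.4 and compactness, $|x_r-\lambda x_0|$ has a positive minimum over admissible cycles with $|x_0|=1$ and $\rho+\alpha\le|\lambda|\le2$. Theorem 4.2 transfers this to $T$. For $|\lambda|\ge2$, simply use $|Tx|\le|x|$. $\square$

In two cases, $\rho$ is the exact rate for every $\varepsilon>0$.

**Corollary 6.2.** *Suppose that $r=2$, or that all the $K_i$ are subspaces. For each $\alpha>0$ there is $M$, independent of $d$, such that with high probability $\|T^n\|\le M(\rho+\alpha)^n$ for all $n$.*

**Proof.** If $r=2$, then $u_0^2=\delta_1\delta_2/(\kappa_1\kappa_2)$, and $u_0$ minimizes $\Lambda$. Hence

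$$\rho=c^2=\big(\sqrt{\delta_1\kappa_2}+\sqrt{\delta_2\kappa_1}\big)^2 .$$

By Fact 2.1(2), $\|T\|$ is the largest inner product between vectors of norm at most one in $C_1$ and $C_2$. So every projection after the first multiplies the norm by at most $\|T\|$, and $\|T^n\|\le\|T\|^{2n-1}$.

For subspaces, the complex case of Theorem 4.2 extends the lower bound in Theorem 6.1(3) to complex $x$ and all complex $\lambda$ with $|\lambda|\ge\rho+\alpha$. The resolvent of $T$ is thus bounded there by $1/\beta$. Cauchy's formula for $T^n$ gives the result. $\square$

To use Lemma 4.5, we must know that the cycles along an orbit nearly close up. For subspaces, the next estimate is the Ritt property of products of projections (see [4]).

**Lemma 6.3.** *For any $r$ closed convex cones, $|T^{n-1}x-T^nx|\le8r|x|/n$.*

**Proof.** Let $|x|=1$, and let $x_0=x,x_1,x_2,\dots$ be the successive projections. Put $v_k=x_{k-1}-x_k$, $y_k=x_{k-r}-x_k$ and $a_n=|y_{nr}|^2$. For $k>r$, the points $x_{k-r}$ and $x_k$ are projections onto the same cone. Fact 2.1 gives

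$$\langle v_k,y_k\rangle\le0,\qquad|y_{k-1}-y_k|^2\le|y_{k-1}|^2-|y_k|^2 .$$

In particular, $(a_n)$ is nonincreasing.

For $n\ge1$, with sums over $nr<k\le(n+1)r$, we have $\sum v_k=y_{(n+1)r}$. Therefore

$$\begin{aligned}
a_{n+1}&\le\sum\langle v_k,y_{(n+1)r}-y_k\rangle\le\sum|v_k|\ \sum|y_{k-1}-y_k|\\
&\le r\big(|T^nx|^2-|T^{n+1}x|^2\big)^{1/2}(a_n-a_{n+1})^{1/2}.
\end{aligned}$$

Summing over $m\le n<2m$ gives $ma_{2m}\le r\sqrt{a_m}$. So $b_m=m\sqrt{a_m}$ satisfies $b_{2m}^2\le4rb_m$ and $b_1\le2$. Hence $b_m\le4r$ whenever $m$ is a power of two. The monotonicity of $(a_n)$ completes the proof. $\square$

**Theorem 6.4** (*Slowdown at the threshold*). *Fix $r\ge2$ and $\tau,\eta,\alpha\in(0,1)$. There is $\varepsilon_0>0$, depending only on these numbers, with the following property. If $\tau\le\delta_i\le1-\tau$ for all $i$, and $0<\varepsilon<\varepsilon_0$, then with high probability*

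$$(1-\alpha)\,\frac{2S}{\varepsilon^2}\log\frac1\eta\le N(\eta)\le(1+\alpha)\,\frac{2S}{\varepsilon^2}\log\frac1\eta .$$

**Proof.** The lower bound follows from Theorem 6.1(2) and Lemma 2.3(2).

For the upper bound, fix a small $\zeta>0$. By Lemma 4.5 and compactness of the parameter range, the following holds once $\varepsilon_0$ is small enough. Every real admissible cycle with $|x_0|=1$ and $|x_0-x_r|\le9r\varepsilon^{3/2}/\eta$ satisfies $1-|x_r|^2\ge(1-\zeta)\varepsilon^2/S$.

By Theorem 4.2, with high probability we then have, for all $z\in\mathbb R^d$,

$$|z-Tz|\le\frac{8r\varepsilon^{3/2}}\eta|z|\quad\Longrightarrow\quad|Tz|^2\le\Big(1-(1-2\zeta)\frac{\varepsilon^2}S\Big)|z|^2. \tag{6.1}$$

Let $n_0=\lceil\varepsilon^{-3/2}\rceil$. Suppose that $|x|=1$, $n>n_0$ and $|T^nx|>\eta$. For $n_0\le k<n$, the vector $z=T^kx$ has norm greater than $\eta$. By Lemma 6.3, it satisfies the hypothesis of (6.1). Hence

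$$\eta^2<\exp\big(-(n-n_0)(1-2\zeta)\varepsilon^2/S\big).$$

It follows that

$$N(\eta)\le n_0+1+\frac{2S}{(1-2\zeta)\varepsilon^2}\log\frac1\eta .$$

Since $n_0=o(\varepsilon^{-2})$, the upper bound follows when $\zeta$ and $\varepsilon_0$ are small. $\square$

Through tangent cones, these results describe the local behavior of the CPA for convex sets that are not cones.

**Corollary 6.5.** *Let $D_i$ be closed convex sets containing $0$, whose closed conical hulls $K_i$ satisfy the standing assumptions. Let $\tilde T=P_{Q_rD_r}\cdots P_{Q_1D_1}$. With high probability $\bigcap Q_iD_i=\{0\}$. Moreover, for every $d$ and $n$,*

$$\lim_{s\downarrow0}\ \sup_{|x|=s}\frac{|\tilde T^nx|}{s}=\|T^n\|.$$

**Proof.** The first assertion holds whenever $\|T\|<1$. As $s\downarrow0$, the sets $s^{-1}D_i$ increase to a dense subset of $K_i$. So the maps $x\mapsto s^{-1}P_{D_i}(sx)=P_{s^{-1}D_i}(x)$ converge pointwise to $P_{K_i}$. They are nonexpansive, so the convergence is uniform on bounded subsets of $\mathbb R^d$. Rotating and composing these maps gives the limit. $\square$

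**Example 6.6.** Take three cones with $K_i^\circ=-K_i$, for instance a nonnegative orthant, a second-order cone and a cone of positive semidefinite matrices. Then $\delta_i=\frac12$ and $\Lambda(u)=(1+u)^3/(8u)$. So

$$u_0^2=\sqrt5-2,\qquad\rho\approx0.844,\qquad c^2=27/32 .$$

For any such cones, in any order, and for each fixed $\eta$, with high probability

$$5.8\,\log(1/\eta)\le N(\eta)\le11.8\,\log(1/\eta)+1 .$$

**Remarks.** (a) Since $\|T^{m+n}\|\le\|T^m\|\,\|T^n\|$, the upper bounds control every orbit for all time. The lower bounds concern a fixed but arbitrary number of cycles as $d\to\infty$. We do not claim a lower bound for $\lim_n\|T^n\|^{1/n}$ at fixed $d$ when $r\ge3$. Nor do we treat $\varepsilon\le0$.

(b) We do not know whether Corollary 6.2 holds for all cones when $r\ge3$. By Theorem 6.1(3), an orbit that is slower than $\rho$ by a fixed margin could not settle into a single direction. By Theorem 6.4, any such difference is of lower order near the threshold.

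## References

[1] D. Amelunxen, M. Lotz, M.B. McCoy, J.A. Tropp, Living on the edge: phase transitions in convex programs with random data, Inf. Inference 3 (2014) 224–294.

[2] N. Aronszajn, Theory of reproducing kernels, Trans. Amer. Math. Soc. 68 (1950) 337–404.

[3] C. Badea, S. Grivaux, V. Müller, The rate of convergence in the method of alternating projections, St. Petersburg Math. J. 23 (2012) 413–434.

[4] C. Badea, D. Seifert, Ritt operators and convergence in the method of alternating projections, J. Approx. Theory 205 (2016) 133–148.

[5] H.H. Bauschke, J.M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996) 367–426.

[6] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[7] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, Comm. Math. Phys. 325 (2014) 333–366.

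[8] J.M. Borwein, G. Li, L. Yao, Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, SIAM J. Optim. 24 (2014) 498–527.

[9] B. Collins, C. Male, The strong asymptotic freeness of Haar and deterministic matrices, Ann. Sci. Éc. Norm. Supér. 47 (2014) 147–163.

[10] B. Collins, Y. Yamagishi, A Sudakov–Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums, arXiv:2606.21137, 2026.

[11] F. Deutsch, H. Hundal, The rate of convergence for the cyclic projections algorithm I: angles between convex sets, J. Approx. Theory 142 (2006) 36–55.

[12] F. Deutsch, H. Hundal, The rate of convergence for the cyclic projections algorithm II: norms of nonlinear operators, J. Approx. Theory 142 (2006) 56–82.

[13] S. Ghirlanda, F. Guerra, General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity, J. Phys. A 31 (1998) 9149–9155.

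[14] S. Kayalar, H. Weinert, Error bounds for the method of alternating projections, Math. Control Signals Systems 1 (1988) 43–59.

[15] M. Ledoux, The Concentration of Measure Phenomenon, American Mathematical Society, Providence, RI, 2001.

[16] F. Lehner, Computing norms of free operators with matrix coefficients, Amer. J. Math. 121 (1999) 453–486.

[17] T. Liu, B.F. Lourenço, Convergence analysis under consistent error bounds, arXiv:2008.12968, 2020.

[18] M.B. McCoy, J.A. Tropp, The achievable performance of convex demixing, arXiv:1309.7478, 2013.

[19] S. Oymak, B. Recht, M. Soltanolkotabi, Sharp time–data tradeoffs for linear inverse problems, IEEE Trans. Inform. Theory 64 (2018) 4129–4158.

[20] D. Panchenko, Free energy in the mixed $p$-spin models with vector spins, Ann. Probab. 46 (2018) 865–896.

[21] S. Rangan, P. Schniter, A.K. Fletcher, Vector approximate message passing, IEEE Trans. Inform. Theory 65 (2019) 6664–6684.

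[22] C. Thrampoulidis, B. Hassibi, Isotropically random orthogonal matrices: performance of LASSO and minimum conic singular values, arXiv:1503.07236, 2015.

[23] J.A. Tropp, A comparison principle for functions of a uniformly random subspace, Probab. Theory Related Fields 153 (2012) 759–769.

[24] A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures, preprint, arXiv:2612.20278, 2026.
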